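# Efficient Verification of Reward Transferability in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer guarantees in Inverse Reinforcement Learning (IRL) have been built on the assumption that every reward explaining the expert in a source environment also explains it in a target environment. We characterize this assumption and determine the cost of checking it. It holds only when the two environments have the same optimal policies under every reward. Cloning the expert is then optimal, and a known target leaves nothing to learn from source transitions. With $S$ states, $A$ actions and source horizon $H$, we prove that detecting a violation of size $\epsilon$ has minimax sample complexity

$$\widetilde\Theta\left(\frac{H^2S^{3/2}A}{\epsilon^2}+\frac{H^{4/3}S^{5/3}A^{2/3}}{\epsilon^{4/3}}\right),$$

whatever the target's discount factor. This is polynomially below the order $S^2A$ needed to estimate the feasible reward set. One round of target-aware sampling attains the rate, while uniform sampling can be polynomially worse.

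## 1. Introduction

Inverse Reinforcement Learning (IRL, Ng & Russell, 2000) looks for rewards under which an observed expert is optimal. These rewards form the *feasible set*. They all explain the expert in the *source* environment, but they may prescribe different behaviors in a *target* environment. Ramponi et al. (2021) remove this difficulty with their Assumption 4.1, which requires the feasible set of the source to be contained in that of the target. Later work points to it as one of the few routes to transfer guarantees for unregularized experts (Schlaginhaufen & Kamgarpour, 2024). Our first question concerns its content:

(Q1) *Which pairs of IRL problems have nested feasible sets?*

The answer is restrictive. When the inclusion holds, copying the expert is already optimal, and the feasible set can be computed from the target model. Transitions sampled in the source then serve a single purpose, which is to check the assumption. This leads to our main question:

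(Q2) *How many source samples are needed to verify that all feasible rewards transfer?*

One could estimate the feasible set and compare it with that of the target. Estimation, however, takes order $S^2A$ samples (Metelli et al., 2023).

**Contributions** We answer (Q1) with an elementary rigidity theorem (Section 3). We use it to design *Verification of Inclusion by Shaping-Aware sampling* (VISA), which attains the rate in the abstract for every target (Section 4). We then prove a lower bound, valid for adaptive strategies, that matches in $S$, $A$, $H$ and $\epsilon$ up to one logarithmic factor. We also show that uniform sampling is suboptimal, and that tolerating small violations raises the cost to order $S^2A/\log S$ (Section 5). To our knowledge, these are the first sample complexity results for verifying transferability. Proofs are in Appendix A and related works in Appendix B.

## 2. Preliminaries

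**Markov Decision Processes** An MDP without reward (MDP\R) is a tuple $\mathcal M=(\mathcal S,\mathcal A,p,\gamma)$ with $S\ge2$ states, $A\ge2$ actions and $\gamma\in[0,1)$. We set $H=1/(1-\gamma)$. The target $\mathcal M'=(\mathcal S,\mathcal A,p',\gamma')$ has the same states and actions. Rewards are vectors in $\mathbb R^{\mathcal S\times\mathcal A}$. A policy is optimal when its advantage function is non-positive everywhere.

**Operators** We write $(EV)(s,a)=V(s)$, $(PV)(s,a)=\sum_jp(j|s,a)V(j)$ and $(\pi f)(s)=\sum_a\pi(a|s)f(s,a)$. The operator $\overline B^\pi$ sets to zero the entries with $\pi(a|s)>0$. The *shaping operators* of the source and the target are the $SA\times S$ matrices

$$F=E-\gamma P,\qquad F'=E-\gamma'P'.$$

Both have rank $S$, because $\pi F=I-\gamma\pi P$ and $\pi F'=I-\gamma'\pi P'$ are invertible.

**Feasible Rewards** The feasible set $\mathcal R_{(\mathcal M,\pi)}$ consists of the rewards that make $\pi$ optimal in $\mathcal M$. By Lemma 3.2 of Ramponi et al. (2021),

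$$\mathcal R_{(\mathcal M,\pi)}=\left\{-\overline B^{\pi}\zeta+FV:\ \zeta\ge0,\ V\in\mathbb R^{\mathcal S}\right\}.\tag{1}$$

The source and target IRL problems are $\mathfrak P=(\mathcal M,\pi^E)$ and $\mathfrak P'=(\mathcal M',\pi')$. The *transferable reward assumption* is the inclusion $\mathcal R_{\mathfrak P}\subseteq\mathcal R_{\mathfrak P'}$.

## 3. Characterizing Transferable Rewards

In this section, we address (Q1). The experts may be stochastic and the discount factors may differ.

**Theorem 3.1 (Rigidity).** *The following statements are equivalent:*

*(i) $\mathcal R_{\mathfrak P}\subseteq\mathcal R_{\mathfrak P'}$;*

*(ii) $F$ and $F'$ have the same image, and $\pi'$ plays only actions played by $\pi^E$;*

*(iii) $\mathcal M$ and $\mathcal M'$ have the same optimal policies under every reward, and $\pi'$ plays only actions played by $\pi^E$.*

Thus, an inclusion for one expert forces an equality for all experts.

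**Corollary 3.1.** *Under the transferable reward assumption, $\pi^E$ is optimal in $\mathcal M'$ for every feasible reward. If $\pi^E$ is deterministic, then $\pi'=\pi^E$. If moreover $\mathcal M'$ is known, then one expert query per state determines $\mathcal R_{\mathfrak P}=\mathcal R_{(\mathcal M',\pi^E)}$ exactly.*

Ramponi et al. (2021) work with a deterministic expert and a known target. Whenever their assumption is in force, their estimation problem is therefore solved without error by $S$ queries, and IRL has no advantage over Behavioral Cloning. Their uniform sampling bound does not rely on the assumption.

**State-Only Rewards** Their experiments, in which IRL beats cloning, use rewards that depend on the state only. Rigidity fails for that class, as a variant of an example of Metelli et al. (2023) shows. Let $\gamma,\gamma'>0$, and let one state lead to absorbing states $s_+$ and $s_-$. The expert's action reaches $s_+$ with probability $\frac12+t$, and the other action with probability $\frac12$. In the target, the two actions lead to $s_-$ and $s_+$ respectively.

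For $t>0$, every feasible state-only reward makes the *other* action optimal in the target. For $t=0$, all state-only rewards are feasible, and no target policy suits them all. No fixed number of samples separates these cases as $t\to0$. From now on, rewards depend on states and actions, as in the original assumption.

## 4. Verifying Transferability with a Generative Model

We now turn to (Q2). The target $\mathcal M'$ and the discount factor $\gamma$ are known. A query at $(s,a)$ returns a draw from $p(\cdot|s,a)$ and an expert action. We measure the violation of the assumption by the one-sided Hausdorff distance

$$\Gamma=\sup_{r\in\mathcal R_{\mathfrak P},\ \|r\|_\infty\le1}\ \ \inf_{r'\in\mathcal R_{(\mathcal M',\pi^E)}}\|r-r'\|_\infty .$$

Feasible sets are closed cones. By Theorem 3.1, $\Gamma=0$ exactly when the assumption holds for some target expert.

**Definition 4.1.** *A verifier is $(\epsilon,\delta,n)$-correct for $\mathcal M'$ if it makes at most $n$ queries, possibly adaptively, and satisfies the following for every source model and expert. If $\Gamma=0$, it accepts with probability at least $1-\delta$. If $\Gamma\ge\epsilon$, it rejects with probability at least $1-\delta$.*

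In what follows, $\gamma\ge\frac12$, $\epsilon\le\frac12$ and $\eta=\epsilon/(\gamma H)$. In particular, $\eta\le\epsilon$.

### 4.1. Error Propagation

We index state-action pairs by $i,k$ and states by $j$. Let $x_i\in\mathbb R^{\mathcal S}$ be the rows of $F'$. Since they span $\mathbb R^{\mathcal S}$, the theorem of Kiefer & Wolfowitz (1960) gives a distribution $\mu$ on pairs such that $\Sigma=\sum_k\mu_kx_kx_k^\top$ is invertible and

$$x_i^\top\Sigma^{-1}x_i\le S\quad\text{for all }i.$$

This *design* maximizes $\log\det\Sigma$ and depends on the target only. Define

$$\alpha_{ik}=\frac{x_i^\top\Sigma^{-1}x_k}{S}\in[-1,1],\qquad C_{ik}=S\mu_k\alpha_{ik},\qquad b=\frac{(I-C)E}{\gamma}.$$

The matrix $C$ is a projection onto the image of $F'$. We call $\widetilde P=b+CP$ the *predicted model*. Its error is

$$D=\widetilde P-P=\frac{(I-C)F}{\gamma},\qquad\text{and we set}\quad\beta=\gamma H\max_i\|D_i\|_1,$$

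where $D_i$ denotes row $i$.

**Lemma 4.1 (Error Propagation).** *If $\Gamma=0$, then $D=0$. Moreover, for every policy $\pi$:*

*(i) every $r\in\mathcal R_{(\mathcal M,\pi)}$ with $\|r\|_\infty\le1$ is within $\beta$ of $\mathcal R_{(\mathcal M',\pi)}$, so that $\Gamma\le\beta$;*

*(ii) if $\beta<1$, every $r'\in\mathcal R_{(\mathcal M',\pi)}$ with $\|r'\|_\infty\le1$ is within $\beta/(1-\beta)$ of $\mathcal R_{(\mathcal M,\pi)}$.*

It therefore suffices to distinguish $D_i=0$ from $\|D_i\|_1\ge\eta$ for each pair. The target's discount factor does not appear in this requirement.

### 4.2. The VISA Algorithm

Let $\kappa=3\cdot10^5$, a constant that we have not optimized, and set

$$n_0=\left\lceil\max\left\{\frac{\kappa\sqrt S}{\eta^2},\ \frac{1}{A^{1/3}}\Big(\frac{\kappa S}{\eta^2}\Big)^{2/3}\right\}\right\rceil,\quad N=An_0,\quad K=\min\{N,S\},\quad\tau=\frac{\eta^2}{100S}.$$

VISA uses two kinds of batches, both of expected size $SAn_0$. Within a batch, $Z_{kj}$ counts the transitions from pair $k$ to state $j$.

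- A *uniform batch* queries each pair $\mathrm{Poi}(n_0)$ times. It estimates $P_{ij}$ by $U_{ij}=Z_{ij}/n_0$.
- A *design batch* queries pair $k$ a number $\mathrm{Poi}(SN\mu_k)$ of times. It estimates $\widetilde P_{ij}$ by $G_{ij}=b_{ij}+\frac1N\sum_k\alpha_{ik}Z_{kj}$.

> **Algorithm 1** VISA
>
> **Input:** target $\mathcal M'$, discount factor $\gamma$, accuracy $\epsilon$, significance $\delta$
>
> **Repeat** $R=\lceil6\log(2SA/\delta)\rceil$ times, independently:
>
> 1. Collect four design batches and two uniform batches.
> 2. For each $i$, keep each transition of the first design batch independently with probability $\alpha_{ik}^2K/N$, where $k$ is its starting pair. Let $W_{ij}$ count the kept transitions that end in $j$.
> 3. Set $w_{ij}=1+W_{ij}+K|G^{(2)}_{ij}|$.
> 4. Flag pair $i$ if
> $$T_i=\sum_j\frac{\big(G^{(3)}_{ij}-U^{(1)}_{ij}\big)\big(G^{(4)}_{ij}-U^{(2)}_{ij}\big)}{w_{ij}}\ \ge\ \frac\tau2 .$$
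>
> **Reject** if some pair is flagged at least $R/2$ times. Otherwise, **accept**.

All batch sizes are drawn in advance. If their total exceeds twice its mean, VISA rejects without sampling.

The weights $w_{ij}$ damp the likely next states, which would otherwise dominate the variance of $T_i$. A pair's own $n_0$ samples are too few to find these states, so VISA finds them from the samples of the other pairs. The difficulty is that $G_{ij}$ is a *signed* combination of counts, in which noise can cancel a large entry. The count $W_{ij}$ tracks the variance of that noise and compensates for the cancellation.

**Theorem 4.1 (Sample Complexity of VISA).** *For every target, VISA is $(\epsilon,\delta,n)$-correct with*

$$n=\mathcal O\left(\left(\frac{H^2S^{3/2}A}{\epsilon^2}+\frac{H^{4/3}S^{5/3}A^{2/3}}{\epsilon^{4/3}}\right)\log\frac{SA}{\delta}\right).$$

*In fact, it rejects with probability at least $1-\delta$ whenever $\beta\ge\epsilon$.*

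VISA never uses the expert's actions. By Lemma 4.1, acceptance certifies both approximate inclusions for all experts at once. It also certifies that cloning loses at most $2\epsilon/(1-\gamma')$ in the target, under every feasible reward bounded by one.

## 5. Lower Bounds

In this section, $\delta=\frac14$, $\epsilon\le1/2000$, and $S$ exceeds a universal constant. All bounds hold even when the expert is known and deterministic.

**Theorem 5.1 (Minimax Lower Bound).** *For every $\gamma'\in[0,1)$, there is a target for which every $(\epsilon,\delta,n)$-correct verifier has*

$$n=\Omega\left(\frac{H^2S^{3/2}A}{\epsilon^2}+\frac{H^{4/3}S^{5/3}A^{2/3}}{\epsilon^{4/3}}\right).$$

Adaptivity therefore saves at most a logarithmic factor. The second term dominates when $A\lesssim\sqrt S\,\epsilon^2/H^2$. It arises because many source models share the same feasible set, and the verifier does not know which one it faces.

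For fixed discount factors $\gamma'<\gamma$, the first term is necessary for every target.

**Proposition 5.1 (Arbitrary Targets).** *Let $\mathcal M'$ be any target with $\gamma'<\gamma$, and suppose that $t=\frac{\epsilon}{(\gamma-\gamma')(1-\gamma')}\le1/2000$. Then every correct verifier has $n=\Omega(S^{3/2}A/t^2)$.*

For estimating the feasible set, uniform sampling is minimax optimal up to logarithms (Metelli et al., 2023). For verification, the allocation matters.

**Proposition 5.2 (Uniform Sampling).** *If $\gamma'=\gamma\ge1-1/A$, there is a target for which every correct verifier that draws $n/(SA)$ samples from each pair has*

$$n=\Omega\left(H^{4/3}S^{5/3}A/\epsilon^{4/3}\right).$$

When the second term of Theorem 4.1 dominates, uniform sampling thus loses a factor $A^{1/3}$, up to the logarithm. Finally, the saving over estimation disappears if small violations must be accepted.

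**Proposition 5.3 (Tolerance).** *Fix $\rho\in(0,1)$. For the target of Theorem 5.1, a correct verifier that also accepts with probability at least $\frac34$ whenever $\Gamma\le\rho\epsilon$ has*

$$n=\Omega_\rho\left(\frac{H^2S^2A}{\epsilon^2\log S}\right).$$

## 6. Conclusions

For state-action rewards, the transferable reward assumption implies that no reward can tell the two environments apart through its optimal policies. It therefore cannot justify preferring IRL to cloning. The same rigidity makes the assumption a linear condition on the source model, which can be checked with fewer samples than the feasible set can be learned. We have determined the minimax cost of this check up to a logarithmic factor.

Our analysis is tabular and requires a known target. It also leaves open a finer question:

(Q3) *For a given target, which of its properties decide whether the term $S^{5/3}A^{2/3}$ is necessary?*

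## A. Proofs and Derivations

### A.1. Proofs of Section 3

*Proof of Theorem 3.1.* (i)⇒(ii). For any $V$, both $FV$ and $-FV$ are feasible for $\mathfrak P$, hence for $\mathfrak P'$. The advantage of $\pi'$ in $\mathcal M'$ is linear in the reward, so it vanishes under $FV$. This means that $FV=F'V'$, where $V'$ is the value of $\pi'$ in $\mathcal M'$ under that reward. The image of $F$ is thus contained in that of $F'$. Both have dimension $S$, so they coincide.

Next, the reward $-\overline B^{\pi^E}\mathbf 1$ is feasible for $\mathfrak P$. Its optimal value in $\mathcal M'$ is zero in every state, attained by $\pi^E$. Since $\pi'$ is also optimal, it never plays an action with reward $-1$.

(ii)⇒(iii). By (1), the feasible set of any policy depends on the environment only through the image of its shaping operator.

(iii)⇒(i). If $r\in\mathcal R_{\mathfrak P}$, then $\pi^E$ is optimal in $\mathcal M'$ under $r$. So is every policy that plays only actions played by $\pi^E$. □

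Corollary 3.1 follows directly from (iii).

### A.2. Proofs of Section 4

*Proof of Lemma 4.1.* We have $C=F'\Sigma^{-1}F'^\top\mathrm{diag}(\mu)$. Hence $CF'=F'$, and $F-\gamma D=CF=F'M$ for some $S\times S$ matrix $M$. If $\Gamma=0$, Theorem 3.1 gives $CF=F$, that is, $D=0$.

For (i), write $r=-\overline B^\pi\zeta+FV$. Applying $\pi$ gives $\pi r=(I-\gamma\pi P)V$, so $\|V\|_\infty\le H$. The reward

$$-\overline B^\pi\zeta+F'MV=r-\gamma DV$$

lies in $\mathcal R_{(\mathcal M',\pi)}$ and is within $\beta$ of $r$.

For (ii), note that $\pi F'M=I-\gamma\pi P-\gamma\pi D$. By the Neumann series, this matrix has an inverse of $\ell_\infty$ operator norm at most $H/(1-\beta)$. In particular, $M$ is invertible, and we may write $r'=-\overline B^\pi\zeta+F'MV$. Applying $\pi$ gives $\|V\|_\infty\le H/(1-\beta)$. Then $r'+\gamma DV$ lies in $\mathcal R_{(\mathcal M,\pi)}$ and is within $\beta/(1-\beta)$ of $r'$. □

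We now fix a pair $i$ and one repetition, and drop the index $i$. Let $p$, $\widetilde p$ and $d=\widetilde p-p$ be the corresponding rows of $P$, $\widetilde P$ and $D$. Define

$$y_j=S\sum_k\mu_k\alpha_{ik}^2P_{kj},\qquad z_j=\min\{p_j,|\widetilde p_j|\}.$$

Then $\sum_jy_j=x_i^\top\Sigma^{-1}x_i/S\le1$. By Poisson splitting, the counts $Z_{kj}$ of a batch are independent Poisson variables. Consequently,

$$\mathbb E\,G_j=\widetilde p_j,\quad\mathrm{Var}\,G_j=\frac{y_j}N,\qquad\mathbb E\,U_j=p_j,\quad\mathrm{Var}\,U_j=\frac{p_j}{n_0},\qquad W_j\sim\mathrm{Poi}(Ky_j).$$

These variables are independent across states and across batches.

**Lemma A.1 (Good Event).** *With probability at least $0.9$,*

$$\sum_jw_j\le20S\,(4+\|d\|_1)\qquad\text{and}\qquad\sum_j\frac{y_j^2+z_j^2}{w_j^2}\le\frac{80}K .$$

*Proof.* Since $K\le N$, the variance of $KG_j^{(2)}$ is at most $Ky_j$. Using $K\le S$, $\|\widetilde p\|_1\le1+\|d\|_1$ and the Cauchy–Schwarz inequality,

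$$\mathbb E\sum_jw_j\le S+K+K\|\widetilde p\|_1+\sum_j\sqrt{Ky_j}\le S\,(4+\|d\|_1).$$

If $X\sim\mathrm{Poi}(\lambda)$ with $\lambda>0$, then $\mathbb E(1+X)^{-1}\le1/\lambda$. Since $w_j^{-2}\le(1+W_j)^{-1}$, we get $y_j^2\,\mathbb Ew_j^{-2}\le y_j/K$.

Now let $t=K|\widetilde p_j|$. If $t=0$, then $z_j=0$, so assume $t>0$. Chebyshev's inequality gives $\Pr(K|G^{(2)}_j|<t/2)\le4Ky_j/t^2$. Since $W_j$ is independent of $G_j^{(2)}$,

$$\mathbb Ew_j^{-2}\le\frac4{t^2}+\frac{4Ky_j}{t^2}\,\mathbb E\frac1{1+W_j}\le\frac8{t^2}.$$

Also $\mathbb Ew_j^{-2}\le1$. The geometric mean of the two bounds gives $\mathbb Ew_j^{-2}\le3/t$. As $z_j^2\le p_j|\widetilde p_j|$, it follows that $z_j^2\,\mathbb Ew_j^{-2}\le3p_j/K$.

The second sum in the statement thus has expectation at most $4/K$. By Markov's inequality, each claim fails with probability at most $1/20$. □

*Proof of Theorem 4.1.* Condition on weights that satisfy Lemma A.1, and set

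$$v_j=\frac{y_j}N+\frac{p_j}{n_0},\qquad\theta=\sum_j\frac{d_j^2}{w_j},\qquad\sigma^2=\sum_j\frac{v_j^2}{w_j^2}.$$

The two factors in the $j$-th numerator of $T$ are independent, with mean $d_j$ and variance $v_j$. Since $v_j/w_j\le\sigma$,

$$\mathbb E\,T=\theta,\qquad\mathrm{Var}\,T=\sum_j\frac{v_j^2+2v_jd_j^2}{w_j^2}\le\sigma^2+2\sigma\theta .$$

We have $p_j\le z_j+|d_j|$, $N\ge n_0$ and $w_j\ge1$. The triangle inequality and Lemma A.1 yield

$$\sigma\le\frac{\|y/w\|_2+\|z/w\|_2+\|d/w\|_2}{n_0}\le\frac{13}{n_0\sqrt K}+\frac{\sqrt\theta}{n_0}.$$

Our choice of $n_0$ ensures $n_0\sqrt K\ge\kappa S/\eta^2\ge2600/\tau$ and $n_0\ge200/\sqrt\tau$. Hence $\sigma\le\max\{\theta,\tau\}/100$, and Chebyshev's inequality gives

$$\Pr\left(|T-\theta|\ge\tfrac12\max\{\theta,\tau\}\right)\le4\,(10^{-4}+0.02)<0.1 .$$

If $d=0$, then $\theta=0$. If $\|d\|_1\ge\eta$, then the Cauchy–Schwarz inequality and the monotonicity of $x^2/(4+x)$ give

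$$\theta\ge\frac{\|d\|_1^2}{\sum_jw_j}\ge\frac{\eta^2}{20S(4+\eta)}\ge\tau .$$

Removing the conditioning, one repetition flags the pair with probability at most $0.2$ in the first case and at least $0.8$ in the second. By Hoeffding's inequality, the majority errs with probability at most $e^{-0.18R}\le\delta/(2SA)$.

If $\Gamma=0$, all rows of $D$ vanish, and we take a union bound over the pairs. If $\beta\ge\epsilon$, which includes the case $\Gamma\ge\epsilon$, some row has $\|D_i\|_1\ge\eta$. In both cases the error probability is at most $\delta/2$.

Finally, the total batch size is Poisson with mean $6RSAn_0$. It exceeds twice its mean with probability at most $e^{-2RSAn_0}\le\delta/2$. VISA therefore errs with probability at most $\delta$ and makes at most $12RSAn_0$ queries. □

### A.3. Proofs of Section 5

We use the following form of the lower bound for closeness testing with unequal sample sizes. The rate is due to Bhattacharya & Valiant (2015). Appendix A.4 gives a proof for the full parameter range needed here.

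**Lemma A.2.** *There are universal constants $c,L_0>0$ with the following property. Let $L\ge L_0$, $0<t\le1/2000$ and $m_1\ge m_2\ge20$. There are priors $\nu_0,\nu_1$ on pairs $(p,q)$ of distributions on $[L]$ such that:*

*(a) under $\nu_0$, $p=q$, while under $\nu_1$, $\|p-q\|_1\ge4t$ with probability at least $0.95$;*

*(b) if $m_1\ge L$, then $p$ is uniform under both priors;*

*(c) if a test with $m_1$ draws from $p$ and $m_2$ draws from $q$ rejects with probability at most $0.35$ under $\nu_0$ and at least $0.7$ under $\nu_1$, then*

$$m_2\sqrt{\min\{m_1,L\}}\ge cL/t^2 .$$

Throughout, the expert always plays action $1$, and we may assume $n\ge1$.

*Proof of Theorem 5.1.* **Instances.** In the target, every action is a self-loop. A reward $r'$ is then feasible for $(\mathcal M',\pi^E)$ exactly when $r'(s,1)\ge r'(s,a)$ for all $(s,a)$.

The source has $L=\lceil S/2\rceil$ absorbing *leaves* and $J=\lfloor S/2\rfloor$ *decision states*. At a decision state $s$, action $a$ leads to a leaf drawn from a distribution $p_{s,a}$. If $p_{s,a}=p_{s,1}$ for all $(s,a)$, the two feasible sets coincide and $\Gamma=0$. We also claim:

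> (∗) If one pair $(s^*,a^*)$ has $\|p_{s^*,a^*}-p_{s^*,1}\|_1\ge2\eta$, and all other pairs have $\|p_{s,a}-p_{s,1}\|_1\le\eta$, then $\Gamma\ge\epsilon$.

To prove it, give all actions at leaf $j$ the reward $g\cdot\mathrm{sign}(p_{s^*,1}(j)-p_{s^*,a^*}(j))$, and let $V$ be the resulting leaf values. Choose $g\in(0,1]$ so that $\gamma(p_{s^*,1}-p_{s^*,a^*})^\top V=2\epsilon$. At the decision states, give reward $0$ to action $1$, reward $2\epsilon$ to $(s^*,a^*)$, and reward $-1$ to all other pairs. The advantage is $0$ at $(s^*,a^*)$ and at most $-1+\epsilon$ at the pairs with reward $-1$, so this reward is feasible. Any $r'$ with $r'(s^*,1)\ge r'(s^*,a^*)$ is at distance at least $\epsilon$ from it, which proves (∗).

**Reduction.** Given a correct verifier, apply Lemma A.2 with $t=\eta$ and

$$m_1=20\left\lceil\frac nJ\right\rceil,\qquad m_2=20\left\lceil\frac n{J(A-1)}\right\rceil .$$

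We build a test for $(p,q)$. Choose a decision state $s^*$ and an action $a^*\ne1$ uniformly at random. Assign $q$ to $(s^*,a^*)$ and $p$ to all other actions at $s^*$. At every other decision state, draw an independent distribution from the marginal of $\nu_0$ and assign it to all actions. Run the verifier on this source. Reject if it rejects, or if it needs more than $m_1$ draws from $p$ or more than $m_2$ draws from $q$.

Under $\nu_0$, we have $\Gamma=0$, and the source is independent of $(s^*,a^*)$. An uninterrupted run therefore makes on average at most $n/J$ queries at $s^*$ and at most $n/(J(A-1))$ at $(s^*,a^*)$, however adaptive the verifier is. By Markov's inequality, the test rejects with probability at most $\frac14+\frac2{20}=0.35$.

Under $\nu_1$, claim (∗) shows that the test rejects with probability at least $0.95\cdot\frac34>0.7$. Lemma A.2 now gives

$$m_2\ge c\sqrt L/\eta^2\qquad\text{and}\qquad m_1m_2^2\ge c^2L^2/\eta^4 .$$

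For large $S$, the first inequality forces $m_2>20$, so the ceilings cost at most a factor two. Thus $m_1=\mathcal O(n/S)$ and $m_2=\mathcal O(n/(SA))$. The two inequalities become $n=\Omega(S^{3/2}A/\eta^2)$ and $n^3=\Omega(S^5A^2/\eta^4)$. □

*Proof of Proposition 5.1.* Let $u$ be uniform on $\mathcal S$, and consider the source defined by

$$\gamma p(\cdot|s,a)=\gamma'p'(\cdot|s,a)+(\gamma-\gamma')u .$$

Its shaping operator is $F_0=F'\big(I-\frac{\gamma-\gamma'}{1-\gamma'}\mathbf 1u^\top\big)$. Both operators have rank $S$, so their images agree and $\Gamma=0$.

Now replace $u$ by $q$ at one pair $(s^*,a^*)$ with $a^*\ne1$, and take $V=\frac12\mathrm{sign}(u-q)$. The reward $FV$ is feasible for the new source and bounded by one. It equals $F_0V$ plus a bonus $(\gamma-\gamma')\|u-q\|_1/2$ at $(s^*,a^*)$. Since $F_0V$ has zero advantage in the target, this bonus is the target advantage of $(s^*,a^*)$ under $\pi^E$. Advantages in the target are $\frac2{1-\gamma'}$-Lipschitz in the reward. Hence $\|u-q\|_1\ge4t$ implies $\Gamma\ge\epsilon$.

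Apply Lemma A.2 with $L=S$, $m_2=20\lceil n/(S(A-1))\rceil$ and $m_1=\max\{S,m_2\}$, so that $p=u$. Place $q$ at a uniformly random non-expert pair, and reject if the verifier rejects or needs more than $m_2$ draws from $q$. As in the previous proof, this test satisfies the hypothesis of (c). We obtain $m_2\ge c\sqrt S/t^2$, and the claim follows. □

*Proof of Proposition 5.2.* Both environments have one decision state $s_0$ and $L=S-1$ absorbing leaves. Let $u$ be uniform on the leaves and $e_0$ the point mass at $s_0$. The transitions from $s_0$ are as follows.

| Action | Target | Source |
|---|---|---|
| $1$ | $u$ | $\frac12(u+p)$ |
| $2$ | $u$ | $\frac12(u+q)$ |
| $a\ge3$ | $\gamma e_0+(1-\gamma)u$ | $\gamma e_0+\frac{(1-\gamma)^2}2u+\frac{1-\gamma^2}2p$ |

If $p=q$, direct substitution gives $FV=F'V'$ for every $V$, where $V'=V$ on the leaves and $V'(s_0)=V(s_0)-\frac\gamma2(p-u)^\top V$. Hence $\Gamma=0$.

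If $\|p-q\|_1\ge4\eta$, choose action-independent leaf rewards in $[-1,1]$ whose values $V$ satisfy $\frac\gamma2(p-q)^\top V=2\epsilon$. Set $r(s_0,1)=0$, $r(s_0,2)=2\epsilon$, and $r(s_0,a)=-1$ for $a\ge3$. In the source, action $2$ has advantage $0$, and each action $a\ge3$ has advantage $-1-\gamma^2(1-\gamma)u^\top V\le0$. So $r$ is feasible. In the target, feasibility requires $r'(s_0,1)\ge r'(s_0,2)$. Hence $\Gamma\ge\epsilon$.

Let $k=n/(SA)$. Simulating $k$ samples per pair takes at most $k$ draws from $q$. In expectation, it takes at most $k+A(1-\gamma)k\le2k$ draws from $p$. Apply Lemma A.2 with $t=\eta$, $m_1=40k$ and $m_2=20k$. The test rejects if the verifier rejects or the draws run out, and the latter has probability at most $1/20$. By (c), $k^{3/2}=\Omega(S/\eta^2)$. □

*Proof of Proposition 5.3.* We use the following lower bound of Canonne et al. (2022). Let $u$ be uniform on $[L]$, let $\xi_2\le1$, and let $\xi_1/\xi_2$ be at most a small universal constant. Distinguishing $\|q-u\|_1\le\xi_1$ from $\|q-u\|_1\ge\xi_2$ with error at most $\frac1{10}$ requires $\Omega\big(\frac L{\log L}\cdot\frac{\xi_1^2}{\xi_2^4}\big)$ draws from $q$.

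Decreasing $\rho$ only weakens the requirement on the verifier, so we may assume that the bound applies to $\xi_1=\rho\eta$ and $\xi_2=2\eta$. A constant number of repetitions reduces the verifier's error to $\frac1{20}$. We continue to write $n$ for its sample size.

Take the instances of Theorem 5.1 with $p_{s,1}=u$. If all the $p_{s,a}$ are within $\xi_1$ of $u$, every feasible reward bounded by one satisfies $r(s,a)-r(s,1)\le\gamma H\xi_1=\rho\epsilon$. Hence $\Gamma\le\rho\epsilon$. If one of them is replaced by a distribution at distance at least $\xi_2$, then $\Gamma\ge\epsilon$ by (∗).

Fix any prior on close and far distributions $q$. Place $q$ at a uniformly random non-expert pair of a decision state. Fill the other such pairs with independent draws from the prior conditioned on being close, or with $u$ if that event is null. Reject if the verifier rejects or needs more than $m=20\lceil n/(J(A-1))\rceil$ draws from $q$.

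Conditioned on $q$ being close, the source is independent of the position of $q$, so the draws run out with probability at most $\frac1{20}$. The test thus has average error at most $\frac1{10}$ under the prior. Randomized tests with $m$ draws form a compact convex set, and the error is affine in the test. The minimax theorem therefore gives one test with error at most $\frac1{10}$ for every close or far $q$. We conclude that $m=\Omega_\rho(L/(\eta^2\log L))$.

Finally, a tolerant verifier is in particular correct, so $n>J(A-1)$ by the proof of Theorem 5.1. Hence $m=\mathcal O(n/(SA))$, and the claim follows. □

### A.4. Technical Lemmas

*Proof of Lemma A.2.* **Priors.** Set $M_1=4m_1$, $M_2=4m_2$ and $\xi=1000t\le\frac12$. Let $h=M_1/L$ if $M_1\le L/2$, and $h=0$ otherwise. Draw weights $(\hat p_j,\hat q_j)$ independently for $j\in[L]$ as follows.

- With probability $h$, coordinate $j$ is *heavy*, and $\hat p_j=\hat q_j=1/M_1$.
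- Otherwise it is *light*, and $\hat p_j=1/L$. Under $\nu_0$, $\hat q_j=1/L$. Under $\nu_1$, $\hat q_j=(1\pm\xi)/L$ with a uniformly random sign.

Let $p$ and $q$ be the normalized vectors. Then (b) holds, and $p=q$ under $\nu_0$.

Under $\nu_1$, we have $\mathbb E\|\hat q\|_1\le2$, so $\|\hat q\|_1\le100$ with probability at least $0.98$. Each coordinate is light with a given sign with probability at least $\frac14$. For $L\ge L_0$, with probability at least $0.97$, there are at least $L/5$ light coordinates of each sign. Two light coordinates of opposite signs have equal mass under $p$, so together they contribute at least $2\xi/(L\|\hat q\|_1)$ to $\|p-q\|_1$. On both events, $\|p-q\|_1\ge\xi/250=4t$, which proves (a).

**Poisson counts.** Given the weights, draw independent counts $X_j\sim\mathrm{Poi}(M_1\hat p_j)$ and $Y_j\sim\mathrm{Poi}(M_2\hat q_j)$. Ordering these observations at random yields i.i.d. sequences from $p$ and $q$. Their lengths are Poisson with means at least $2m_1$ and $2m_2$. Under either prior, they supply the draws needed by the test except with probability at most $2e^{-m_2/4}<0.015$.

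The laws of the counts under the two priors are therefore at total variation distance at least $0.7-0.35-0.03>0.3$. By Pinsker's inequality, their divergence $\mathrm{KL}$, of the law under $\nu_1$ from that under $\nu_0$, is at least $0.18$. To prove (c), it remains to show that

$$\mathrm{KL}\le\frac{13\min\{M_1,L\}\,M_2^2\,\xi^4}{L^2}.\tag{2}$$

**Divergence.** Let $\phi_a$ be the Poisson mass function with mean $a$. We use the identity

$$\sum_y\frac{\phi_a(y)\phi_{a'}(y)}{\phi_\omega(y)}=\exp\left(\frac{(a-\omega)(a'-\omega)}\omega\right).\tag{3}$$

Set $\lambda=M_2/L$ and $\psi=\frac12\phi_{\lambda(1+\xi)}+\frac12\phi_{\lambda(1-\xi)}-\phi_\lambda$. Under each prior, the pairs $(X_j,Y_j)$ are i.i.d. The two laws of one pair differ by $(1-h)\,\phi_{M_1/L}\otimes\psi$. Writing $\chi^2$ for their chi-squared divergence, we have $\mathrm{KL}\le L\log(1+\chi^2)$.

If $h=0$, identity (3) gives $1+\chi^2=\cosh(\lambda\xi^2)$. Hence $\mathrm{KL}\le L\lambda^2\xi^4/2$. This implies (2), since $M_1>L/2$.

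If $h>0$, let $\omega=M_2/M_1\le1$. The law under $\nu_0$ is at least $h\,\phi_1\otimes\phi_\omega$. Applying (3) in both variables and expanding the second exponential,

$$\chi^2\le\frac eh\sum_{k\ge0}\frac{g_k^2}{k!\,\omega^k},\qquad g_k=\frac{(\lambda+\lambda\xi-\omega)^k+(\lambda-\lambda\xi-\omega)^k}2-(\lambda-\omega)^k .$$

Here $g_0=g_1=0$. Since $\lambda=h\omega\le\omega/2$, the points $\lambda(1\pm\xi)$ lie in $[0,\omega]$. Taylor's theorem then gives $|g_k|\le\frac12(\lambda\xi)^2k(k-1)\omega^{k-2}$ for $k\ge2$. Using $\omega\le1$ and $\sum_kk^2(k-1)^2/k!=7e$, we obtain

$$\chi^2\le\frac{7e^2}4\cdot\frac{\lambda^4\xi^4}{h\omega^2}\le13\,h\lambda^2\xi^4 .$$

Multiplying by $L$ proves (2). □

## B. Related Works

**Feasible Sets** The transferable reward assumption comes from Ramponi et al. (2021) and the companion conference paper of Metelli et al. (2021). Later work estimates feasible rewards with active exploration (Lindner et al., 2022), proves minimax bounds in Hausdorff distance (Metelli et al., 2023), and gives transfer guarantees under coverage conditions (Zhao et al., 2023). Lazzati et al. (2024) decide whether a given reward is compatible with the expert. Our question concerns all feasible rewards at once, relative to a second environment.

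**Shaping Subspaces** For regularized experts, the role of the image of $E-\gamma P$ in identifiability and transfer is well established (Cao et al., 2021; Rolland et al., 2022; Schlaginhaufen & Kamgarpour, 2024). Batra (2026) characterizes the transition models that share their optimal actions under all rewards, and we do not claim the equivalence of (ii) and (iii) in Theorem 3.1 as new. That theorem adds the observation that a one-sided inclusion, for a single optimal expert, already forces these conditions.

**Distribution Testing** VISA adapts the $\ell_2$ statistics of Chan et al. (2014) and the sample-based flattening of Diakonikolas & Kane (2016). Extrapolation from a Kiefer–Wolfowitz design is used in RL by Lattimore et al. (2020). Lemma A.2 combines the heavy-light construction of Batu et al. (2013) with the perturbation of Paninski (2008).

Testing whether many distributions are equal was studied by Levi et al. (2013) and Diakonikolas & Kane (2016), with distance averaged over the collection. Here the distributions are tied by signed linear relations, and a single faulty row must be detected. The main new ingredient is Lemma A.1, which flattens every row from one shared design despite the signs. It yields the exponent $A^{2/3}$ with no dependence on the target's discount factor.
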